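# The Best Jacobian Condition Number of a Minimax Ridge Estimator in Ill-Conditioned Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression is meant to repair the conditioning of least squares, and Casella (1977) argued that requiring minimaxity largely defeats this purpose. Conditioning has been judged by the matrix that is inverted. Once the ridge constants depend on the data, however, the inverse of that matrix is no longer the derivative of the estimator. We ask how small the worst-case condition number of the derivative itself can be.

We assume a fixed number $p\ge3$ of regressors, normal errors of unknown variance, and any positive definite quadratic loss. The competing estimators are locally Lipschitz in $Z'Y$ with positive Jacobian determinant almost everywhere, and the worst case is an essential supremum. We find the answer up to a factor that tends to one, uniformly over designs, as the condition number $\kappa$ of $Z'Z$ grows.

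The answer is an explicit function of the eigenvalues of $Z'Z$. For geometrically spaced eigenvalues it has order $\kappa^{p/(2p-2)}$. It is attained asymptotically by generalized ridge estimators that strictly dominate least squares, and weakening minimaxity to bounded risk gains nothing asymptotically. The improvement concerns infinitesimal perturbations, and the Lipschitz constant of least squares cannot be lowered.

## 1. Introduction

Hoerl and Kennard (1970) offered ridge regression as a cure for unstable least squares estimates. With three or more coefficients least squares can also be beaten in risk, and one would like a single estimator that does both. Casella (1977, 1980) studied minimax ridge estimators and concluded that the two aims pull in opposite directions. He suggested settling for bounded risk in exchange for better conditioning. In this paper we determine how well conditioned an estimator can be under either requirement.

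The model is
$$Y\sim N(Z\beta,\sigma^2I_n),\tag{1.1}$$
where $Z$ is $n\times p$ of rank $p$, and $n>p\ge3$. Put $A=Z'Z$, $W=Z'Y$ and $\hat\beta=A^{-1}W$. The residual sum of squares $s\sim\sigma^2\chi^2_m$, $m=n-p$, is independent of $W$. For a positive definite $Q$, an estimator $\delta(W,s)$ has risk and saving
$$R(\delta,\beta,\sigma^2)=\sigma^{-2}E(\delta-\beta)'Q(\delta-\beta),\qquad \Delta(\delta)=R(\hat\beta,\beta,\sigma^2)-R(\delta,\beta,\sigma^2).$$
It is minimax exactly when $\Delta(\delta)\ge0$ for all $\beta$ and $\sigma^2$.

As in Casella (1977), choose $M$ with $M'M=Q$ and $M'D^{-1}M=A$, where $D=\operatorname{diag}(d_1,\dots,d_p)$. A *ridge estimator* has the form
$$\delta=(A+M'KM)^{-1}W,\qquad K=\operatorname{diag}(k_1,\dots,k_p),\tag{1.2}$$
where the $k_i\ge0$ may depend on the data.

Write $\lambda_1(B)\ge\dots\ge\lambda_p(B)$ for the singular values of a matrix $B$, and $\kappa(B)=\lambda_1/\lambda_p$. Casella (1985) found minimax estimators with $\kappa(A+M'KM)\le\kappa(A)$ for some designs. Maruyama and Strawderman (2005) did so for all designs, with $Q$ a power of $A$.

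For constant $K$, the number $\kappa(A+M'KM)$ is the ratio of the largest to the smallest response of $\delta$ to a change in $W$ of given size. For data-dependent $K$ it loses this meaning. The ratio of responses to small changes is then the condition number of the Jacobian.

**Definition 1.1.** An estimator is *regular* if, for every $s>0$, the map $w\mapsto\delta(w,s)$ is locally Lipschitz and $\det\nabla_w\delta>0$ almost everywhere. Its condition number is
$$\kappa(\delta)=\sup_s\ \operatorname*{ess\,sup}_w\ \kappa(\nabla_w\delta(w,s)).$$

The sign condition rules out folding. Every ridge estimator with constant $K$ is regular, and for it the definition gives the usual condition number. For adaptive estimators the distinction matters. We shall see that, when $Q=I$, the Jacobians of the familiar minimax ridge estimators are at some data *worse* conditioned than $A$.

What is the smallest value of $\kappa(\delta)$ compatible with minimaxity? For $1\le j\le p-1$ define
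$$\Gamma_j(B)=\frac{(\lambda_1\cdots\lambda_j)^{1/j}}{(\lambda_{j+1}\cdots\lambda_p)^{1/(p-j)}},\qquad \Gamma(B)=\max_j\Gamma_j(B),$$
and let
$$\Psi(B)=\inf_{a,b}\ \max_{1\le j\le p-1}\ \frac{\Gamma_j(B)}{a_j^{1/j}\,b_j^{1/(p-j)}},\tag{1.3}$$
where $a$ and $b$ range over positive probability vectors of length $p-1$. Always $\Gamma\le\Psi\le4\Gamma$.

Our main result, Theorem 5.2, is that for fixed $p$ the infimum of $\kappa(\delta)$ over regular minimax estimators is
$$(1+o(1))\,\Psi(A)\qquad\text{as }\kappa(A)\to\infty,$$
uniformly in the design and in $Q$. The same formula holds for the smaller class of regular minimax ridge estimators, and for the larger class of regular estimators with bounded risk.

The mechanism comes from the theory of quasiconformal mappings, where $\kappa(\nabla f)$ is called the linear dilatation. Iwaniec (1998) discovered that in three or more dimensions a linear map can be a uniform limit of maps of smaller dilatation. Gehring and Iwaniec (1999) showed that a limit of maps of dilatation at most $H$ has dilatation $O(H^{2-2/p})$. Hashemi and Martin (2023) showed that Iwaniec's phenomenon is common, and obtained reductions by any factor below $\sqrt2$. The regression problem calls for more than a bound on the largest reduction. It needs the attainable value for each spectrum in each dimension, and Sections 3 and 4 supply this asymptotically.

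Two tools are borrowed. One is the weak continuity of minors, due to Reshetnyak and Ball, whose use for bounding distortion is standard (Iwaniec and Martin (2001)). The other is the construction of Lipschitz maps from rank-one splittings (see Müller and Šverák (2003)).

Section 2 sets up notation. Section 3 derives the lower bound from the behavior of the risk at large $\beta$. Section 4 proves the matrix theorem behind the upper bound, and Section 5 turns it into a minimax estimator. Section 6 gives examples and discusses what kind of stability has been gained.

## 2. Canonical Form and Notation

Let $X=M\hat\beta$. Then (1.2) reads
$$(M\delta)_i=\frac{X_i}{1+k_id_i}.\tag{2.1}$$
Thus, where no $X_i$ vanishes, an estimator has the form (1.2) with positive constants exactly when $0<(M\delta)_i/X_i<1$ for all $i$. Condition numbers will always be computed in the original coordinates, or a rotation of them.

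For nonsingular $B$ let $P_j=\lambda_1\cdots\lambda_j$, with $P_0=1$. Recall that $P_j$ is the operator norm of the matrix of $j\times j$ minors of $B$. In particular it bounds each such minor. For $H\ge1$ and $0\le j\le p$ put
$$e_j=\frac{j(p-j)}p,\qquad u_j(B,H)=P_j\,P_p^{-j/p}H^{-e_j}.$$
Then $u_0=u_p=1$, and $u_j=(\Gamma_j/H)^{e_j}$ for $1\le j\le p-1$.

If $H>1$ and $\lambda_i/\lambda_{i+1}=H^{\omega_i}$, then for $1\le j\le p-1$
$$\log_Hu_j=\sum_{i=1}^{p-1}\omega_ig_{ij}-e_j,\qquad g_{ij}=\min(i,j)-\frac{ij}p,\tag{2.2}$$
and the coefficients satisfy
$$g_{jj}=e_j,\qquad 0\le g_{ij}\le e_j-\frac1p\quad(i\ne j).\tag{2.3}$$

Finally, with $a,b$ as in (1.3), let
$$S(B,H)=\inf_{a,b}\ \max_{1\le j\le p-1}\frac{u_j(B,H)}{a_j^{1-j/p}b_j^{j/p}}.\tag{2.4}$$

**Lemma 2.1.**

i) $\kappa^{p/(2p-2)}\le\Gamma\le\kappa$ and $\Gamma\le\Psi\le4\Gamma$. Both $\Gamma$ and $\Psi$ are unchanged when $B$ is inverted.

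ii) If $\Psi\le tH$ with $t<1$, then $S\le t^{2/3}$. If $S\le t$ with $t\ge1$, then $\Psi\le t^{3/2}H$.

iii) $u_j\le S$ for $1\le j\le p-1$. If $u_j\le c\,a_j^{1-j/p}b_j^{j/p}+\eta$ for all these $j$, where $c\ge0$, $\eta>0$ and $a,b$ are nonnegative probability vectors, then $S\le c+(p-1)\eta$.

**Proof:** Clearly $\Gamma_j\le\kappa$, and direct calculation gives $\kappa=(\Gamma_1\Gamma_{p-1})^{(p-1)/p}$. Since $a_j,b_j\le1$, we have $\Gamma\le\Psi$ and $u_j\le S$. Choosing $a_j\ge2^{-j}$ and $b_j\ge2^{-(p-j)}$ gives $\Psi\le4\Gamma$. Inversion exchanges $\Gamma_j$ with $\Gamma_{p-j}$, which is undone in (1.3) by reversing and exchanging $a$ and $b$.

The $j$th ratio in (2.4) is obtained by dividing the $j$th ratio in (1.3) by $H$ and raising it to the power $e_j\ge2/3$. This proves (ii).

For the rest of (iii), Hölder's inequality gives
$$c\,a_j^{1-j/p}b_j^{j/p}+\eta\le(ca_j+\eta)^{1-j/p}(cb_j+\eta)^{j/p},$$
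and the two vectors on the right each have sum $c+(p-1)\eta$. ||

## 3. Conditions Imposed by the Tail of the Risk

On a large scale, an estimator with bounded risk must look like least squares. Let $U$ be the unit ball of $\mathbb R^p$.

**Lemma 3.1.** If $\delta$ has bounded risk, then for almost every $s$ the maps $f_t(w)=t^{-1}\delta(tw,s)$ converge to $A^{-1}w$ in $L^2(U)$ as $t\to\infty$.

**Proof:** Take $\sigma=1$. Then $E|\delta-\hat\beta|^2$ is bounded in $\beta$. The density of $W\sim N(A\beta,A)$ is bounded below on the unit cube centered at $A\beta$, by a positive constant not depending on $\beta$. Hence the integral of $|\delta(w,s)-A^{-1}w|^2$ over a unit cube has expectation, over $s$, bounded uniformly in the cube. Summing over cubes, we find that
$$\int|\delta(w,s)-A^{-1}w|^2(1+|w|)^{-p-1}dw<\infty$$
for almost every $s$. For such $s$,
$$\int_U|f_t-A^{-1}w|^2dw=t^{-p-2}\int_{|w|<t}|\delta(w,s)-A^{-1}w|^2dw=O(t^{-1}).\quad||$$

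The next lemma says that, for large $H$, a matrix with $\kappa\le H$ cannot have two of its ratios $\Gamma_j$ close to $H$. This is the source of the probability vectors in (1.3).

**Lemma 3.2.** If $\kappa(B)\le H$, then $u_j(B,H)\le1$ for every $j$, and
$$\sum_{j=1}^{p-1}u_j(B,H)\le1+(p-2)H^{-1/p}.$$

**Proof:** The case $H=1$ is immediate. Otherwise $\omega_i\ge0$ and $\sum\omega_i\le1$ in (2.2). By (2.3) and convexity of the exponential,
$$u_j\le H^{-(1-\omega_j)/p}\le\omega_j+(1-\omega_j)H^{-1/p}.$$
Both assertions follow. ||

**Theorem 3.1.** Let $\delta$ be regular with bounded risk, and let $H=\kappa(\delta)<\infty$. Then
$$\Gamma(A)\le H\qquad\text{and}\qquad\Psi(A)\le H\{1+(p-2)H^{-1/p}\}^{3/2}.\tag{3.1}$$

**Proof:** Rotate coordinates so that $A^{-1}$ is diagonal with nonincreasing entries. Its leading $j\times j$ minor is then $P_j(A^{-1})$. Fix an $s$ for which Lemma 3.1 holds, and a smooth probability density $\varphi$ with compact support in $\frac12U$. Write $J=\det\nabla f_t$ and $v_j=u_j(\nabla f_t,H)$. By Lemma 1, Appendix, as $t\to\infty$,
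$$\int\varphi J\to P_p(A^{-1}),\qquad P_j(A^{-1})\le\int\varphi\,P_j(\nabla f_t)+o(1).\tag{3.2}$$

Define the positive numbers
$$a_j=\int\varphi v_j,\qquad b_j=\int\varphi v_jJ\Big/\int\varphi J.$$
Since $J>0$, we have $P_j(\nabla f_t)=H^{e_j}v_jJ^{j/p}$. Hölder's inequality gives
$$\int\varphi\,P_j(\nabla f_t)\le H^{e_j}a_j^{1-j/p}b_j^{j/p}\Big(\int\varphi J\Big)^{j/p}.$$
Together with (3.2), this yields
$$u_j(A^{-1},H)\le(1+o(1))\,a_j^{1-j/p}b_j^{j/p}.$$

By Lemma 3.2, $a_j,b_j\le1$, so $\Gamma(A^{-1})\le H$. By the same lemma, $\sum a_j$ and $\sum b_j$ are at most $1+(p-2)H^{-1/p}$. Dividing $a$ and $b$ by their sums shows that $S(A^{-1},H)$ has this bound too. Now apply Lemma 2.1. ||

## 4. Sufficient Conditions for Splitting a Matrix

The Jacobian of a continuous map can alternate between two values on thin parallel slabs, provided the values differ by a matrix of rank one. The map then stays close to the linear map given by their weighted average, which can be much worse conditioned than either value. For example,
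$$\begin{pmatrix}t^2&0&2t^3\\0&1&0\\0&0&t\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}t^2&0&0\\0&1&2t^2\\0&0&t\end{pmatrix}$$
differ in one column. As $t\to\infty$ each has condition number asymptotic to $4t^3$, while that of their midpoint is asymptotic to $t^4$. (So the factor $\sqrt2$, which Hashemi and Martin conjectured to be best possible, is not a barrier.) A general spectrum needs repeated splitting.

**Definition 4.1.** Let $\mathcal E_H=\{B:\det B>0,\ \kappa(B)<H\}$ and $\mathcal L_H^0=\mathcal E_H$. Let $\mathcal L_H^{l+1}$ be the union of the segments whose endpoints lie in $\mathcal L_H^l$ and differ by a matrix of rank at most one. Put $\mathcal L_H=\bigcup_l\mathcal L_H^l$.

These sets are open, since a segment can be translated. They are invariant under rotations on either side. Hence membership of a matrix with positive determinant depends only on its singular values.

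**Theorem 4.1.** For each $p\ge3$ and $0<c<1$ there is an $H_0$ such that, if $H\ge H_0$, $\det B>0$ and $S(B,H)\le c$, then $B\in\mathcal L_H$.

The main step in the proof uses the following family of $3\times3$ matrices.

**Lemma 4.1.** Let $\Lambda=\operatorname{diag}(l_1,l_2,l_3)$ with $l_1\ge l_2\ge l_3>0$, and put $\rho=\max(l_2/l_1,\,l_3/l_2)^{1/2}$. For $y\in(0,\infty)^3$ define
$$G(y)=\Lambda^{1/2}(I+z\mathbf 1')\Lambda^{1/2},\qquad z=(y_1-1,\ y_2-y_1,\ y_3-y_2)',$$
where $\mathbf 1=(1,1,1)'$. Then $G$ is affine, $G(\mathbf 1)=\Lambda$, and any two values of $G$ differ by a matrix of rank at most one. Moreover $\det G(y)=l_1l_2l_3y_3$ and, for an absolute constant $C$,
$$\left|\frac{P_j(G(y))}{l_1\cdots l_j}-y_j\right|\le C\rho(1+|y|),\qquad j=1,2.\tag{4.1}$$

**Proof:** The first three assertions are evident. Every minor of $I+z\mathbf 1'$ is affine in $z$, and the leading minor of order $j$ is $1+z_1+\dots+z_j=y_j$. This gives the determinant.

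In passing to $G(y)$, the leading minor of order $j$ is multiplied by $l_1\cdots l_j$. Every other minor of that order is multiplied by at most $\rho\,l_1\cdots l_j$. Since $P_j$ is the norm of the matrix of minors, (4.1) follows. ||

**Proof of Theorem 4.1:** We work with sequences of pairs $(B,H)$ in which $H\to\infty$ and $\det B>0$, and we suppress the index. Call such a sequence *exceptional* if $B\notin\mathcal L_H$ throughout and $\limsup S(B,H)\le c$. If the theorem is false, exceptional sequences exist.

Define the *profile* $x$ of a pair by
$$x_i=\log_H\big(\lambda_i/P_p^{1/p}\big),\qquad 1\le i\le p.$$
Its coordinates sum to zero. Along an exceptional sequence, eventually $u_j\le1$ for all $j$. The cases $j=1$ and $j=p-1$ then give $|x_i|\le1$.

Let $v$ be the infimum of $\liminf|x|^2$ over all exceptional sequences. By diagonal selection there is an exceptional sequence whose profile converges to a vector $\xi$ with $|\xi|^2=v$. We fix this sequence. The definition of $v$ has the following consequence.

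(∗) *Any sequence with $\limsup S\le c$ and $\limsup|x|^2<v$ lies eventually in $\mathcal L_H$.*

*Case 1: $\xi$ has at least three distinct coordinates.* Choose $r$ with $\xi_1>\xi_r>\xi_p$, and fix
$$0<\tau<\min\{1/p,\ (\xi_1-\xi_r)/2,\ (\xi_r-\xi_p)/2\}.$$
There are probability vectors $a,b$, varying along the sequence, with
$$u_j(B,H)\le(c+o(1))\,a_j^{1-j/p}b_j^{j/p}.\tag{4.2}$$
After mixing each with a vanishing proportion of the uniform vector, we may assume that all their entries are at least $1/\log H$. Put $\bar a=\sum_{j<r}a_j$, $\bar b=\sum_{j<r}b_j$, $\epsilon=H^{-\tau}$, and
$$y^{(1)}=\Big(\frac{1-(1-\bar a)\epsilon}{\bar a},\ \epsilon,\ \frac{\bar b}{\bar a}\Big),\qquad y^{(2)}=\Big(\epsilon,\ \frac{1-\bar a\epsilon}{1-\bar a},\ \frac{1-\bar b}{1-\bar a}\Big).$$
Then $\bar a\,y^{(1)}+(1-\bar a)\,y^{(2)}=(1,1,1)$.

We may take $B$ diagonal. Replace its block $\operatorname{diag}(\lambda_1,\lambda_r,\lambda_p)$ by $G(y^{(1)})$ and by $G(y^{(2)})$, obtaining $B_1$ and $B_2$. These have positive determinant and differ by a matrix of rank at most one, and $B$ lies between them. We show that (∗) applies to both.

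For either choice of $y$ we have $y_1,y_2\ge\epsilon$ and $|y|=O(\log H)$, while $\rho\log H=o(\epsilon)$. By Lemma 4.1, the three singular values are multiplied by
$$(1+o(1))\,y_1,\qquad(1+o(1))\,y_2/y_1,\qquad(1+o(1))\,y_3/y_2.$$
Up to factors $H^{o(1)}$, these multipliers are $(1,H^{-\tau},H^{\tau})$ for $B_1$ and $(H^{-\tau},H^\tau,1)$ for $B_2$. In each case the limiting profile is obtained, up to order, by moving two coordinates of $\xi$ toward each other by $\tau$. Its squared norm is therefore less than $v$.

It remains to bound $S$. The new $P_j$ is the largest product of $j$ of the new singular values, which we label by their old indices. For an index set $I\neq\{1,\dots,j\}$ of size $j$, the old values satisfy
$$\prod_{i\in I}\lambda_i\le P_{j-1}\lambda_{j+1}\le(P_{j-1}P_{j+1})^{1/2}\le P_p^{j/p}H^{e_j-1/p}.$$
Here we used $u_{j\pm1}\le1$ and $(e_{j-1}+e_{j+1})/2=e_j-1/p$. The splitting multiplies this product by at most $H^{\tau+o(1)}$, and multiplies $P_p$ by $H^{o(1)}$. Since $\tau<1/p$, such sets contribute only $o(1)$ to the new $u_j$.

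The product over $\{1,\dots,j\}$ is multiplied by $(1+o(1))y_1$ if $j<r$, and by $(1+o(1))y_2$ if $r\le j<p$. The determinant is multiplied by $y_3$. So (4.2) gives
$$u_j(B_1,H)\le c\Big(\frac{a_j}{\bar a}\Big)^{1-j/p}\Big(\frac{b_j}{\bar b}\Big)^{j/p}1_{\{j<r\}}+o(1),$$
$$u_j(B_2,H)\le c\Big(\frac{a_j}{1-\bar a}\Big)^{1-j/p}\Big(\frac{b_j}{1-\bar b}\Big)^{j/p}1_{\{j\ge r\}}+o(1).$$
By Lemma 2.1(iii), $\limsup S\le c$ for both. By (∗), both lie eventually in $\mathcal L_H$. Then so does $B$, a contradiction.

*Case 2: $\xi$ has at most two distinct coordinates.* Since $B\notin\mathcal E_H$, we have $\xi_1-\xi_p\ge1$. So for some $r$ the singular values form an upper group $\lambda_1,\dots,\lambda_r$ and a lower group $\lambda_{r+1},\dots,\lambda_p$, with ratios $H^{o(1)}$ inside each group.

By (2.2), $\log_Hu_r\to e_r(\xi_1-\xi_p-1)$. As $u_r\le1$, the gap $\xi_1-\xi_p$ is exactly one, and the coordinates of $\xi$ are $(p-r)/p$ and $-r/p$. By (2.3), every sequence with this limiting profile satisfies
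$$u_j\le H^{-1/p+o(1)},\qquad 1\le j\le p-1,\ j\ne r.\tag{4.3}$$
For such a sequence Lemma 2.1(iii) gives $\limsup S=\limsup u_r$.

We claim that the values within a group can be redistributed. Let $l_1,l_2$ be two singular values in the same group, and let $l_1^*,l_2^*>0$ have the same product and ratio $H^{o(1)}$. The claim is that there is an exceptional sequence in which $l_1,l_2$ are replaced by $(1+o(1))l_1^*$ and $(1+o(1))l_2^*$, and the other singular values are unchanged.

To prove it, put $g=(l_1l_2)^{1/2}$ and
$$T(y,z)=g\begin{pmatrix}y&z\\0&1\end{pmatrix},\qquad z_0=\frac{l_1-l_2}g,\qquad z_1=\frac{l_1^*-l_2^*}g.$$
Computing determinants and sums of squared entries shows that $T(1,z_0)$ has singular values $l_1,l_2$, and $T(1,z_1)$ has singular values $l_1^*,l_2^*$. We may take $B$ block diagonal with $T(1,z_0)$ as one block. Fix $0<\tau<1/p$ and set
$$(y_2,t)=\begin{cases}(H^{-\tau},\ 1/\log H)&\text{in the upper group},\\ (H^{\tau},\ H^{-\tau}/\log H)&\text{in the lower group}.\end{cases}$$
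Define $y_1$ and $z_2$ by
$$(1,z_0)=(1-t)(y_1,z_1)+t(y_2,z_2).$$
Replacing the block by $T(y_1,z_1)$ and by $T(y_2,z_2)$ gives matrices $B_1$ and $B_2$ that differ in one row and have $B$ between them.

We have $|z_2|\le H^{o(1)}/t$. The norm and determinant of $T(y_2,z_2)$ therefore show that its singular values are $gH^{o(1)}$ and $gy_2H^{o(1)}$. Thus in $B_2$ one logarithmic singular value has moved by $\tau+o(1)$ toward the other group.

This move changes each $\log_Hu_j$ by at most $\tau+o(1)$, so $u_j\to0$ for $j\ne r$ by (4.3). Also $\log_Hu_r$ tends to $-\tau(1-r/p)$ or to $-\tau r/p$. Hence $S(B_2,H)\to0$. If $i$ is the coordinate moved, the squared norm of the limiting profile changes by
$$-2\tau|\xi_i|+\tau^2(1-1/p),$$
which is negative because $|\xi_i|\ge1/p>\tau$. By (∗), eventually $B_2\in\mathcal L_H$, and consequently $B_1\notin\mathcal L_H$.

Now $y_1\to1$ and $T(y_1,z_1)=T(1,z_1)\operatorname{diag}(y_1,1)$. So $B_1$ has the singular values claimed. It has limiting profile $\xi$, and $u_r(B_1,H)=(1+o(1))u_r(B,H)$. After finitely many terms are dropped it is exceptional, which proves the claim.

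Using the claim, we make the members of each group equal to its geometric mean, one at a time. After at most $p-2$ steps we have an exceptional sequence in which the values within each group agree up to factors $1+o(1)$. For this sequence, eventually
$$\kappa(B)=(1+o(1))\Gamma_r(B)=(1+o(1))Hu_r^{1/e_r}<H,$$
since $\limsup u_r\le c<1$. Thus $B\in\mathcal E_H$, again a contradiction. ||

## 5. Minimax Estimators Attaining the Bound

Risk depends on the values of an estimator, and conditioning on its derivatives. We first show that the derivatives can be altered while almost all of the saving is kept at every parameter point.

**Theorem 5.1.** Let $\delta^0(w,s)=s^{1/2}F(s^{-1/2}w)$ be a ridge estimator with positive constants, and suppose that

i) $F$ is continuously differentiable, and $\nabla F$ takes values in a compact subset $\mathcal C$ of $\mathcal L_H$;

ii) $\Delta(\delta^0)\ge\epsilon_0/(1+|\beta|^2/\sigma^2)$ for some $\epsilon_0>0$ and all $\beta,\sigma^2$.

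Then for each $0<\epsilon<1$ there is a regular ridge estimator $\delta$ with positive constants such that $\kappa(\delta)<H$ and $\Delta(\delta)\ge(1-\epsilon)\Delta(\delta^0)$ for all $\beta,\sigma^2$.

**Proof:** Lemma 2, Appendix, attaches to each $B\in\mathcal C$ a compact set $\mathcal K_B\subset\mathcal E_H$. Choose $r_B>0$ so that the closed $r_B$-neighborhood of $\mathcal K_B$ lies in $\mathcal E_H$. Cover $\mathcal C$ by finitely many open balls $\mathcal U_l$ with centers $B_l\in\mathcal C$ and radii $r_{B_l}$.

Let $\Omega$ be the set of $w$ for which no coordinate of $x=MA^{-1}w$ vanishes. Its complement is null. On $\Omega$ we have $0<(MF(w))_i/x_i<1$ for all $i$. By Vitali's theorem, $\Omega$ is, up to a null set, a disjoint union of countably many open balls, each with closure in $\Omega$ and each mapped by $\nabla F$ into a single $\mathcal U_l$.

Fix $0<\eta\le1$. On each of these balls apply Lemma 2 with the corresponding $B_l$. Take the resulting function $\psi$ so small that, on the ball,
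$$|\psi(w)|\le\frac{\eta}{1+|w|^2},\qquad 0<\frac{(M(F+\psi)(w))_i}{x_i}<1\quad(1\le i\le p).\tag{5.1}$$
These functions vanish outside disjoint balls and have a common Lipschitz constant. Their sum, again called $\psi$, is therefore Lipschitz. Put
$$\delta(w,s)=s^{1/2}(F+\psi)(s^{-1/2}w).$$
It equals $\delta^0$ off $\Omega$, so by (2.1) and (5.1) it is a ridge estimator with positive constants. Almost everywhere, its Jacobian has the form $(B_l+\nabla\psi)+(\nabla F-B_l)$, and so lies in a fixed compact subset of $\mathcal E_H$. Hence $\delta$ is regular and $\kappa(\delta)<H$.

Both risks depend only on $\beta/\sigma$, so take $\sigma=1$. Below, $C$ denotes constants not depending on $\beta$ or $\eta$. By (5.1),
$$|\delta-\delta^0|\le\frac{\eta s^{3/2}}{s+|W|^2}\le\frac{\eta s^{1/2}(1+s)}{1+|W|^2}\le C\eta\,\frac{s^{1/2}(1+s)(1+|W-A\beta|^2)}{1+|\beta|^2}.$$
The last numerator has a finite second moment that does not depend on $\beta$. Since $\delta^0$ has bounded risk, the Cauchy–Schwarz inequality gives
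$$|\Delta(\delta)-\Delta(\delta^0)|\le\frac{C\eta}{1+|\beta|^2}.$$
By (ii), it suffices to take $\eta$ small. ||

We can now prove the main theorem.

**Theorem 5.2.** For each $p\ge3$ and $0<\epsilon<1$ there is a number $\kappa_0(p,\epsilon)$ with the following property. In the model (1.1), for any $n>p$, any design with $\kappa(A)\ge\kappa_0$, and any positive definite $Q$:

i) every regular estimator with bounded risk has $\kappa(\delta)\ge(1-\epsilon)\Psi(A)$;

ii) some regular ridge estimator with positive constants has $\kappa(\delta)\le(1+\epsilon)\Psi(A)$ and has risk strictly below that of $\hat\beta$ at every $(\beta,\sigma^2)$.

**Proof:** By Theorem 3.1 and Lemma 2.1, $\kappa(\delta)\ge\Gamma(A)\ge\kappa(A)^{1/2}$. So the factor in braces in (3.1) tends to one uniformly as $\kappa(A)\to\infty$. This proves (i).

For (ii), take $H=(1+\epsilon)\Psi(A)$. Lemma 2.1 gives $S(A^{-1},H)\le(1+\epsilon)^{-2/3}$ and $H\ge\kappa(A)^{1/2}$. By Theorem 4.1, $A^{-1}\in\mathcal L_H$ if $\kappa_0$ is large enough.

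We start from an estimator that shrinks in the direction used by Berger (1976). With $c_0=(p-2)/(m+2)$ and $b_0>0$, let
$$\delta^0=\hat\beta-c_0\,q\,Q^{-1}W,\qquad q=\frac{s}{b_0s+W'Q^{-1}W}.\tag{5.2}$$
It corresponds to
$$F(w)=A^{-1}w-\frac{c_0Q^{-1}w}{b_0+w'Q^{-1}w},\qquad \|\nabla F-A^{-1}\|\le\frac{3c_0\|Q^{-1}\|}{b_0}.$$
Since $\mathcal L_H$ is open, condition (i) of Theorem 5.1 holds for large $b_0$. Also $(M\delta^0)_i=(1-c_0q/d_i)X_i$ and $0<q\le1/b_0$. So for large $b_0$, $\delta^0$ is a ridge estimator with positive constants.

To check condition (ii), take $\sigma=1$. Stein's integration by parts gives
$$\Delta(\delta^0)=E\{2c_0\operatorname{div}_W(qW)-c_0^2q^2\,W'Q^{-1}W\}\ge E\{2c_0(p-2)q-c_0^2sq\}.$$
The chi-square identity (Efron and Morris (1976)) gives
$$E(sq)=E(mq+2s\,\partial q/\partial s)\le(m+2)Eq.$$
Hence $\Delta(\delta^0)\ge c_0(p-2)Eq$. The event $\{s\ge1,\ |W-A\beta|\le1\}$ has a fixed positive probability, and on it $q$ exceeds a positive constant times $(1+|\beta|^2)^{-1}$. Thus Theorem 5.1 applies. ||

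Let $\kappa^*$ be the infimum of $\kappa(\delta)$ over regular minimax estimators.

**Corollary 5.1.** There is a constant $C_p$, depending only on $p$, such that for every design and every $Q$,
$$\Gamma(A)\le\kappa^*\le\min\{\kappa(A),\ C_p\Gamma(A)\}.$$

**Proof:** The lower bound is Theorem 3.1. Letting $b_0\to\infty$ in (5.2) gives $\kappa^*\le\kappa(A)$. If $\kappa(A)\ge\kappa_0(p,\frac12)$, then $\kappa^*\le\frac32\Psi(A)\le6\Gamma(A)$. Otherwise $\kappa^*\le\kappa_0\le\kappa_0\Gamma(A)$. ||

## 6. Conditioning and Stability

The possible gain depends on the shape of the spectrum of $A$.

If $A$ has at most two distinct eigenvalues, as with equicorrelated standardized regressors, then $\Gamma=\kappa(A)$. By Corollary 5.1, $\kappa^*=\kappa(A)$ exactly, and nothing can be gained.

If $\lambda_p\to0$ while the other eigenvalues stay fixed, then $\Gamma_j/\Gamma_{p-1}\to0$ for $j<p-1$. It follows that
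$$\kappa^*\sim(\lambda_1\cdots\lambda_{p-1})^{1/(p-1)}/\lambda_p,$$
and the gain is a constant factor.

If the eigenvalues are in geometric progression, then every $\Gamma_j$ equals $\kappa(A)^{p/(2p-2)}$. By Lemma 2.1 this is the smallest possible order. For $p=3$, the product $a_1a_2^{1/2}b_1^{1/2}b_2$ of the two denominators in (1.3) is largest at $a=(\frac23,\frac13)$ and $b=(\frac13,\frac23)$, where they are equal. Thus
$$\kappa^*\sim\tfrac{3\sqrt3}{2}\,\kappa(A)^{3/4}.$$

The following theorem marks the limits of these gains and explains why the usual estimators do not achieve them. In it, $\lambda_1$ and $\lambda_p$ are the extreme eigenvalues of $A$, with orthonormal eigenvectors $v_1$ and $v_p$. When $Q=I$ these are taken from among the rows of $M$.

**Theorem 6.1.**

i) If $\delta$ has bounded risk, then for almost every $s$ the Lipschitz constant of $\delta(\cdot,s)$ is at least $1/\lambda_p$, which is that of least squares.

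ii) If $\delta$ is regular with bounded risk, and its Jacobian is symmetric and positive definite almost everywhere, then $\kappa(\delta)\ge\kappa(A)$.

iii) Let $Q=I$ and let $\delta$ be a ridge estimator. Suppose that, for some $s$, $f=\delta(\cdot,s)$ is continuously differentiable off the origin, and that the shrinkage $h(t)=t/\lambda_p-v_p'f(tv_p)$ is positive for some $t>0$ and tends to zero as $t\to\infty$. Then $\kappa(\nabla f)>\kappa(A)$ on a nonempty open set.

**Proof:** The maps $f_t$ of Lemma 3.1 have the same Lipschitz constant as $\delta(\cdot,s)$, and the bound passes to their limit. This proves (i).

In (ii) we may assume $\kappa(\delta)<\infty$. Then $v_p'(\nabla f_t)v_p\le\kappa(\delta)\,v_1'(\nabla f_t)v_1$ almost everywhere. This linear inequality passes to the distributional limit, giving $1/\lambda_p\le\kappa(\delta)/\lambda_1$.

In (iii), $h$ has negative derivative at some $t>0$, so $\|\nabla f(tv_p)\|>1/\lambda_p$. By (2.1), $|v_1'f(w)|\le|v_1'w|/\lambda_1$ for all $w$, and both sides vanish at $tv_p$. So $|v_1'\nabla f(tv_p)|\le1/\lambda_1$, and the smallest singular value there is at most $1/\lambda_1$. Continuity completes the proof. ||

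Among regular estimators with bounded risk, part (ii) covers least squares with a fixed smooth convex penalty. It also covers posterior means computed with a known variance, whose Jacobian is proportional to the posterior covariance. Part (iii) covers Casella's (1977) estimators (3.4) with a smooth, bounded, nonzero function $r$. It also covers the simple generalized Bayes estimators of Maruyama and Strawderman (2005), including those that reduce $\kappa(A+M'KM)$.

The estimators of Section 5 escape these obstructions by oscillating on a fine scale. They stay uniformly close to a smooth estimator, so they equalize the response to infinitesimal changes in $Z'Y$ and do nothing for large ones. We do not propose them for computation. Also, the threshold $\kappa_0$ comes from a compactness argument. We have no explicit value for it and claim no uniformity in $p$.

Within these limits, the conflict that Casella described has an asymptotically exact description. When conditioning is measured by the Jacobian, the obstacle is $\Psi(A)$, which can be of much smaller order than $\kappa(A)$. Bounded risk already imposes it, and minimaxity adds nothing to it asymptotically.

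## Appendix: Analytic Lemmas

Both lemmas rest on standard arguments. We prove them in the forms used above.

**Lemma 1.** Let $f_t:\mathbb R^p\to\mathbb R^p$ be locally Lipschitz, with $\det\nabla f_t>0$ and $\kappa(\nabla f_t)\le H$ almost everywhere. If $f_t\to Bw$ in $L^2(U)$, then every minor of $\nabla f_t$ converges to the corresponding minor of $B$ in the sense of distributions on $\frac12U$.

**Proof:** We use the theorem of Reshetnyak and Ball (Dacorogna (2008), Theorem 8.20). It states that if maps from a bounded open subset of $\mathbb R^p$ to $\mathbb R^p$ converge weakly in the Sobolev space $W^{1,p}$, then all their Jacobian minors converge in the sense of distributions. It therefore suffices to bound $f=f_t$ in $W^{1,p}(\frac12U)$.

For smooth $\eta\ge0$ with compact support, integration by parts gives
$$\int\eta^p\det\nabla f=-p\int\eta^{p-1}f^1\det\nabla(\eta,f^2,\dots,f^p)\le p\int\eta^{p-1}|f|\,|\nabla\eta|\,\|\nabla f\|^{p-1},$$
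where $f^1,\dots,f^p$ are the coordinates of $f$. Since $\|\nabla f\|^p\le H^{p-1}\det\nabla f$, Hölder's inequality yields
$$\|\eta\nabla f\|_p\le pH^{p-1}\big\||f|\,|\nabla\eta|\big\|_p.$$

Take $\eta=\zeta^{p-1}$, where $0\le\zeta\le1$ is smooth, supported in $U$, and equal to one on $\frac12U$. Put $I=\|\zeta^{p-2}f\|_p$, which is finite. Then $\|\nabla(\zeta^{p-1}f)\|_p\le CI$, and Sobolev's inequality gives $\|\zeta^{p-1}f\|_{2p}\le CI$. By Hölder's inequality again,
$$I\le\|\zeta^{p-1}f\|_{2p}^{(p-2)/(p-1)}\,\|f\|_{L^2(U)}^{1/(p-1)}.$$
Hence $I\le C\|f\|_{L^2(U)}$, with constants depending only on $p$ and $H$. This gives the required bound. ||

**Lemma 2.** For each $B\in\mathcal L_H$ there is a compact set $\mathcal K_B\subset\mathcal E_H$ with the following property. For every bounded open $\Omega\subset\mathbb R^p$ and every $\eta>0$ there is a Lipschitz map $\psi:\mathbb R^p\to\mathbb R^p$ that vanishes off $\Omega$ and satisfies
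$$|\psi|\le\eta,\qquad B+\nabla\psi\in\mathcal K_B\quad\text{almost everywhere in }\Omega.$$
Its Lipschitz constant is at most $\max\{\|B^*-B\|:B^*\in\mathcal K_B\}$.

**Proof:** The last assertion follows from the others, because $\nabla\psi=0$ almost everywhere on the zero set of $\psi$. For the rest we use induction on $l$, where $B\in\mathcal L_H^l$. If $l=0$, take $\psi=0$ and $\mathcal K_B=\{B\}$.

Otherwise write $B=tB_1+(1-t)B_2$, with $0<t<1$, $B_1,B_2\in\mathcal L_H^{l-1}$, and $B_1-B_2=y\nu'$ for a unit vector $\nu$. In orthonormal coordinates with $w_1=\nu'w$, let
$$h(w)=1+\min\{(1-t)w_1,\,-tw_1\}-\epsilon\sum_{i\ge2}|w_i|,\qquad\epsilon>0.$$
The set $\Pi=\{h>0\}$ is a bounded open polytope. On it $B+\nabla(yh)$ takes finitely many values, each within $O(\epsilon)$ of $B_1$ or $B_2$. Fix $\epsilon$ so small that they all lie in the open set $\mathcal L_H^{l-1}$.

By Vitali's theorem, fill $\Omega$ up to a null set with disjoint sets $w^{(i)}+r_i\Pi$ with $r_i|y|\le\eta/2$. Define $\psi_0(w)=r_i\,y\,h((w-w^{(i)})/r_i)$ on each of them, and $\psi_0=0$ elsewhere. Then $\psi_0$ is Lipschitz and $|\psi_0|\le\eta/2$.

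Up to a null set, $\Omega$ is now a finite disjoint union of open sets, on each of which $B+\nabla\psi_0$ equals one of the values above. Apply the induction hypothesis on each of these sets with bound $\eta/2$, and add the resulting maps to $\psi_0$. The union of the finitely many compact sets so obtained does not depend on $\Omega$ or $\eta$, and serves as $\mathcal K_B$. ||
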